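# How many observations are needed to show where two distributions differ: efficiency bounds and optimality of B-plots

Claude

*Autonomous unpublished manuscript*

## Summary

Consider two samples of size $n$ from continuous distributions $F$ and $G$. For every such pair we find, up to constants, the smallest $n$ at which any procedure can reject the stochastic dominance $F\le G$, and the smallest $n$ at which it can name a point where $F>G$. If $c$ is the sequence of maxima of the positive part of the contrast comparison curve over dyadic quantile ranges, the answers are $\|c\|_2^{-2}$ and $\|c\|_4^{-2}$. We then determine the price of not knowing the pair. When the best test tailored to $(F,G)$ needs $t$ observations, the best single test needs $t\log t/(\log\log t)^{3+o(1)}$ in the worst case. The best single procedure that names a point needs $t\log t/(\log\log t)^{1+o(1)}$, and reading off the highest bar of the B-plot attains this. For local alternatives and suitably vanishing significance levels, the same rule has efficiency exactly one among all procedures that name a point.

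## Content

1. Introduction
2. Preliminaries: notation, dyadic profile, tests and locators
3. Sample sizes needed for a given pair $F$ and $G$
4. Efficiency of the B-plot rule and of its competitors
5. Discussion

Appendix A: Behaviour of the bars

Appendix B: Proofs

References

## 1. Introduction

A two-sample comparison is most useful when it shows where, and in which direction, the populations differ. Graphical procedures with this aim include those of Doksum & Sievers (1976), Goldman & Kaplan (2018) and Ledwina & Zagdański (2024). Ćmiel & Ledwina (2025) display a variance-weighted rank process as a bar plot (B-plot) and base a test on its largest bar. They recall that, in simulations for the dominance problem, this simple statistic did as well as a far more elaborate data-driven test of Ledwina & Wyłupek (2012). They suggest that the two-sample process is special in this respect, and they ask for comparisons by efficiency in place of further simulations.

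The closest result of that kind is due to Inglot et al. (2019). They computed the intermediate efficiency of the one-sided weighted statistic relative to the Kolmogorov-Smirnov statistic. Finner & Gontscharuk (2018) studied the null behaviour of the related statistic of Canner (1975). Ledwina (2026) reviews the subject and notes that the theory concerns coarser grids than those used in practice. These results do not say how much could be gained by a completely different procedure.

We compare the B-plot with all procedures, against all continuous alternatives. To our knowledge, the following three results are new.

First, we determine the optimal sample sizes pair by pair. Detecting a violation of dominance is governed by an $\ell_2$ norm of the contrast comparison curve. Locating one is governed by an $\ell_4$ norm, although the plot would suggest the supremum. Second, we find the smallest worst-case loss of a procedure which is not tailored to the alternative, up to powers of a triple logarithm. The B-plot rule attains it among procedures that locate a difference. Third, we show that this rule has intermediate efficiency one in that class. The grid recommended by Ćmiel & Ledwina (2025) and Canner's grid are both covered.

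Several ideas come from other areas. Benchmarks tailored to a single distribution are familiar from Valiant & Valiant (2017). For two simple hypotheses, Pensia et al. (2024) showed that thresholding each observation costs at most a logarithmic factor. Our lower bound for tests adapts the moment matching used for convex null hypotheses in Gaussian models by Juditsky & Nemirovski (2002) and Blanchard et al. (2018). The matching test estimates a polynomial without bias, in the spirit of Lepski et al. (1999). The lower bound for vanishing levels is related to that of Degenne & Koolen (2019) for bandit problems with finitely many correct answers. We also use the mixture method of Ingster & Suslina (2003), and a product statistic of the betting type applied to dominance by Arnold et al. (2026).

Section 2 gives the definitions, and Sections 3 and 4 contain the results. Appendix A collects two facts about the bars. The theorems are proved in Appendix B.

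## 2. Preliminaries: notation, dyadic profile, tests and locators

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$ be independent samples with continuous cdf's $F$ and $G$. Put $N=2n$, $H=(F+G)/2$ and
$$
\Delta(p)=F(H^{-1}(p))-G(H^{-1}(p)),\qquad \mathrm{CCC}(p)=\frac{\Delta(p)}{\sqrt{p(1-p)}},\qquad p\in(0,1).
$$
The second function is the contrast comparison curve of Ledwina & Zagdański (2024). We have $F-G=\Delta\circ H$ and $|\Delta(p)|\le2\min(p,1-p)$.

For $j\ge1$ set $I_j=[2^{-j-1},2^{-j}]$ and $I_{-j}=1-I_j$. The *dyadic profile* of $(F,G)$ is the sequence
$$
c_j=\max_{p\in I_j}\mathrm{CCC}(p)_+,\qquad j=\pm1,\pm2,\dots, \tag{1}
$$
where $a_+=\max(a,0)$. We write $\|c\|_q$ for its $\ell_q$ norm. The bound on $\Delta$ gives
$$
c_j^2\le 8\cdot2^{-|j|}. \tag{2}
$$

Fix a level $\alpha$ and a required power $\beta$, with $0<\alpha<\beta<1$. An *alternative* is a pair with $F(x)>G(x)$ for some $x$. We consider two kinds of procedure. Both may be randomised, and neither has to be based on ranks.

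* A *test* rejects with probability at most $\alpha$ whenever $F\le G$ everywhere.
* A *locator* either abstains or names a point $\hat x\in\mathbb R$. For every continuous pair, the probability that it names a point with $F(\hat x)\le G(\hat x)$ is at most $\alpha$. Its power is the probability of naming a point with $F(\hat x)>G(\hat x)$.

A simultaneous confidence band for $F-G$ yields a locator. So does any multiple test of the hypotheses $F(x)\le G(x)$ with strong control of the familywise error. In turn, every locator yields a test.

Let $F_n$, $G_n$ and $H_N$ be the empirical cdf's of the two samples and of the pooled sample. The bars of the B-plot are the values of
$$
\mathsf P_N(p)=\sqrt{\frac n2}\;\frac{F_n(H_N^{-1}(p))-G_n(H_N^{-1}(p))}{\sqrt{p(1-p)}}
$$
at $p=i/(D+1)$, $i=1,\dots,D$. We allow any $D=D(N)$ with $n\le D<N$. This includes the largest dyadic dimension not exceeding $N$, as well as Canner's choice $D=N-1$.

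The *B-plot rule* $\mathsf B$ compares the highest bar with its exact level $\alpha$ critical value under $F=G$. If the bar exceeds this value, the rule names the corresponding point $H_N^{-1}(p)$. By Lemma A1, $\mathsf B$ is a locator for every $n$.

## 3. Sample sizes needed for a given pair $F$ and $G$

### 3.1. Two norms of the profile

For an alternative $(F,G)$, let $n_T(F,G)$ be the smallest $n$ at which some test has power at least $\beta$ against it. Define $n_L(F,G)$ in the same way for locators. As in the Neyman-Pearson lemma, the procedure may be designed for this particular pair, but its error guarantee must hold for all pairs.

**Theorem 1.** *There is a constant $C=C(\alpha,\beta)$ such that, for every alternative,*
$$
\frac{1}{C\|c\|_2^{2}}\le n_T(F,G)\le\frac{C}{\|c\|_2^{2}}
\qquad\text{and}\qquad
\frac{1}{C\|c\|_4^{2}}\le n_L(F,G)\le\frac{C}{\|c\|_4^{2}}.
$$

No condition is placed on densities, tails or the number of crossings. Up to constants, neither the width of the peaks of CCC nor its negative part affects the two sample sizes.

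The exponent 4 has the following explanation. The dyadic ranges carry nearly independent signals of size $\sqrt n\,c_j$. A test can add them up, which leads to $\sum c_j^2$. A locator must also exclude the possibility that the same total signal sits in a small unknown fraction of the ranges. This is a question about the dispersion of the signals, and the information for it is of order $n^2\sum c_j^4$. Once that possibility is excluded, a point can be named safely even if no single bar is significant.

### 3.2. An example

Let $G$ be any continuous cdf and $F=(1-\varepsilon)G+\varepsilon G^{1/2}$. This Lehmann contamination is of the same type as model $\mathbb A_{11}$ of Ćmiel & Ledwina (2025). Here $c_j\asymp\varepsilon$ for $1\le j\le2\log_2(1/\varepsilon)$, and the remaining terms have $\ell_2$ norm $O(\varepsilon)$. Hence, as $\varepsilon\to0$,
$$
n_T\asymp\frac{1}{\varepsilon^2\log(1/\varepsilon)},\qquad
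n_L\asymp\frac{1}{\varepsilon^2\sqrt{\log(1/\varepsilon)}},\qquad
\|c\|_\infty^{-2}\asymp\frac1{\varepsilon^2}.
$$
The last quantity is the sample size at which the signal in a single bar becomes comparable with its noise. All three orders are different.

## 4. Efficiency of the B-plot rule and of its competitors

In practice one procedure has to serve for all alternatives. Let $\mathsf R$ be a sequence of tests or of locators, one for each $n$. Denote by $n_{\mathsf R}(F,G)$ the smallest sample size from which on its power is at least $\beta$.

### 4.1. Fixed significance level

The worst-case losses of $\mathsf R$ relative to the two benchmarks are
$$
W^T_{\mathsf R}(t)=\sup_{n_T(F,G)\le t}\frac{n_{\mathsf R}(F,G)}{n_T(F,G)},\qquad
W^L_{\mathsf R}(t)=\sup_{n_L(F,G)\le t}\frac{n_{\mathsf R}(F,G)}{n_L(F,G)}.
$$
Write $L_1=\log t$, $L_2=\log L_1$ and $L_3=\log L_2$.

**Theorem 2.** *There are constants $C$ and $t_0$, depending only on $\alpha$ and $\beta$, such that the following holds for $t\ge t_0$.*

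*(a) Every sequence of tests $\mathsf R$ satisfies the first inequality below, and an explicit sequence of tests $\mathsf R^*$ satisfies the second:*
$$
W^T_{\mathsf R}(t)\ge\frac{L_1}{C\,L_2^3},\qquad W^T_{\mathsf R^*}(t)\le C\,\frac{L_1}{L_2^3}\,L_3^4 .
$$

*(b) Every sequence of locators $\mathsf R$ satisfies*
$$
W^T_{\mathsf R}(t)\ge\frac{L_1}{C\,L_2},\qquad W^L_{\mathsf R}(t)\ge\frac{\sqrt{L_1}}{C\,L_2}.
$$

*(c) The B-plot rule satisfies*
$$
W^T_{\mathsf B}(t)\le C\,\frac{L_1}{L_2}\,L_3^2,\qquad W^L_{\mathsf B}(t)\le C\,\frac{\sqrt{L_1}}{L_2}\,L_3^2 .
$$

Thus no test of stochastic dominance, data-driven or otherwise, stays within a constant factor of the Neyman-Pearson sample size. The B-plot rule stays within less than a logarithmic factor of it against every alternative. No test improves on its worst-case loss by more than $L_2^{2+o(1)}$, and no locator by more than $O(L_3^2)$.

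The weighting of the bars is essential. If $\Delta$ is a tent of height $1/t$ on $[0,2/t]$, then $n_T\asymp t$. The unweighted Kolmogorov-Smirnov statistic, however, keeps its null limit law as long as $n=o(t^2)$.

### 4.2. Vanishing significance level

Intermediate efficiency compares sample sizes at a fixed power, while the level tends to zero and the alternatives approach the null hypothesis. In this setting we obtain the exact constant.

**Theorem 3.** *Fix $\beta\in(0,1)$. Consider any sequence of alternatives and of levels $\alpha\to0$, and put $\gamma=\sup_p\mathrm{CCC}(p)$. Suppose that*
$$
\theta:=\sup_p\frac{\Delta(p)}{\min(p,1-p)}\to0
\qquad\text{and}\qquad
\frac{\log(1/\alpha)}{\log\log(1/\gamma)}\to\infty. \tag{3}
$$
*Then*
$$
n_{\mathsf B}(F,G)\sim n_L(F,G)\sim\frac{4\log(1/\alpha)}{\gamma^2}.
$$

The first condition holds for contamination paths $\Delta=\vartheta\Delta_1$ with $\vartheta\to0$, even if $\Delta_1$ changes along the sequence. The second allows $\alpha$ to decrease more slowly than any power of $\gamma$. Under these conditions, a locator built with full knowledge of the alternative saves only a vanishing fraction of the observations needed by the B-plot.

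## 5. Discussion

The contrast comparison curve was introduced as a tool for visualisation. Theorem 1 shows that it also measures how hard the comparison is for any procedure. Theorems 2 and 3 give a precise sense in which the two-sample process admits a simple and nearly optimal statistic. Only about $\log n$ dyadic quantile ranges are visible in the data, and within each of them one well-placed bar carries a constant share of the evidence against dominance.

We have stated the results for one direction of departure. A procedure that names a point together with the sign of $F-G$ splits into two locators, one of which has at least half of its power. Hence, for $\beta>2\alpha$, Theorem 1 also gives the optimal sample size for signed claims, with $|\mathrm{CCC}|$ in (1). The null tail of the two-sided statistic $\mathsf{Max}_{D(N)}$ is at most twice the one in Lemma A1, so our upper bounds apply to it as well.

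There are some limitations. The bounds in Theorem 2 match only up to powers of $L_3$, and we do not know the exact order of the optimal losses. The constants in Theorems 1 and 2 have not been optimised. The test $\mathsf R^*$ serves to identify the best possible rate and is not proposed for practical use. Finally, Theorem 1 and the lower bounds in Theorem 2 extend to unequal sample sizes of bounded ratio, because observations can be discarded. The statements about the B-plot are proved for equal sizes only.

## Appendix A: Behaviour of the bars

In this appendix $C$ denotes absolute constants. Call the bar at $p$ *false* if $F(z)\le G(z)$ at $z=H_N^{-1}(p)$. Let $\pi_N(u)$ be the probability, under $F=G$, that some bar exceeds $u$.

**Lemma A1.** *For all $F$, $G$ and $u$, the probability that some false bar exceeds $u$ is at most $\pi_N(u)$. For $u\ge3$,*
$$
\pi_N(u)\le Cu^2e^{-u^2/2}\log N .
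$$

**Proof.** The first claim is a standard coupling argument. Put $U_i=F(X_i)$ and $V_i=G(Y_i)$. Let $z$ be the $k$th pooled order statistic, and suppose that $F(z)\le G(z)$. If $X_i\le z<Y_l$, then $U_i<V_l$ almost surely. Hence the $k$ smallest of the pooled $U$'s and $V$'s include at least $nF_n(z)$ of the $U$'s. So a false bar is no higher than the corresponding bar for these two uniform samples.

Now let $F=G$. Let $S_k$ be the number of $X$'s minus the number of $Y$'s among the $k$ smallest observations. For a grid point $p$ and $k=\lceil Np\rceil$ we have $\mathsf P_N(p)=S_k/\sqrt{Np(1-p)}$. Since $S_k\le\min(k,N-k)$ and $Np\ge1$, this can exceed $u$ only if $k>u^2/4$. As $Np(1-p)\ge(k-1)(N-k)/N$, it then follows that
$$
S_k>v\sqrt{k(N-k)/N},\qquad v^2=u^2-4. \tag{A1}
$$
By symmetry it suffices to treat $k\le n$. We may assume that $v^2\le N$, since otherwise (A1) is impossible.

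As in Serfling (1974), $M_k=S_k/(N-k)$ is a martingale. Given the past, its $k$th increment lies in an interval of length $2/(N-k)$. Put $\tau_k=k/\{N(N-k)\}$. Then (A1) reads $M_k>v\sqrt{\tau_k}$, and $\sum_{l\le k}(N-l)^{-2}\le(1+1/n)\tau_k$.

Split $1,\dots,n$ into at most $1+2v^2\log N$ groups, within each of which $\tau_k$ varies by a factor of at most $1+v^{-2}$. By the maximal Azuma-Hoeffding inequality, each group contributes at most
$$
\exp\Big\{-\frac{v^2}{2(1+v^{-2})(1+1/n)}\Big\}\le e^{3/2-v^2/2}. \qquad\Box
$$

For $x\in\mathbb R$ let $A=A(x)$ and $B=B(x)$ count the $X$'s and the $Y$'s not exceeding $x$. Put
$$
Z(x)=\frac{A-B}{\sqrt{(A+B)(N-A-B)/N}},\qquad 0/0=0 .
$$

**Lemma A2.** *(i) If $Z(x)\ge v\ge3$ for some $x$, then the highest bar is at least $v-C/v$.*

*(ii) Along any sequence of $n,F,G,x$ with $\sqrt n\,\mathrm{CCC}(H(x))\to\infty$, we have $Z(x)=\sqrt{n/2}\;\mathrm{CCC}(H(x))\,(1+o_P(1))$.*

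**Proof.** (i) Put $k=A+B$. Since $A-B\le\min(k,N-k)$, each of $k$, $N-k$ and $A-B$ is at least $v^2/2$. Some grid point has $|Np-k|\le1$. Its bar is at least
$$
\frac{A-B-1}{\sqrt{(k+1)(N-k+1)/N}}\ge v\,(1-Cv^{-2}).
$$

(ii) Put $p=H(x)$. The variables $A-B$ and $A+B$ have means $n\Delta(p)$ and $Np$, and variances at most $Np(1-p)$. Moreover, $np(1-p)\ge n\,\mathrm{CCC}(p)^2/16\to\infty$. Apply Chebyshev's inequality. $\Box$

## Appendix B: Proofs

Replacing the samples $(X_i),(Y_i)$ by $(-Y_i),(-X_i)$ exchanges $c_j$ and $c_{-j}$. We call this *mirror symmetry*. For $j\ge1$ with $c_j>0$, let $p_j$ attain the maximum in (1), and put $x_j=H^{-1}(p_j)$ and $\delta_j=\Delta(p_j)$. Then
$$
H(x_j)\le2^{-j},\qquad \delta_j\ge\tfrac12c_j2^{-j/2}. \tag{B1}
$$

### Proof of Theorem 1

**Upper bounds.** Let $q\in\{2,4\}$ and $\rho=\|c\|_q$. By (2), $\rho\le4$, so rounding sample sizes is harmless. Also by (2), the indices with $2^{-|j|}<\rho^2/128$ contribute at most $\rho^q/4$ to $\sum c_j^q$. By mirror symmetry we may assume that
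$$
S:=\sum_{j\in\mathcal J}c_j^q\ge\rho^q/3,\qquad \mathcal J=\{j\ge1:\ c_j>0,\ 2^j\le128/\rho^2\}.
$$
In this part all sums run over $\mathcal J$. Note that $\sum2^j\le256/\rho^2$.

*The test ($q=2$).* Put $h(x)=\frac1{48}\sum c_j2^{j/2}\mathbf 1(x\le x_j)$. The Cauchy-Schwarz inequality gives $0\le h\le1/3$. Reject when
$$
\mathcal E=\prod_{i=1}^n(1+h(X_i))(1-h(Y_i))\ge1/\alpha .
$$
If $F'\le G'$, then $\int h\,dF'\le\int h\,dG'$. So $\mathcal E$ has mean at most 1 under $(F',G')$, and the level is at most $\alpha$. By (B1),
$$
\int h\,d(F-G)\ge\frac S{96},\qquad
\int h^2\,d(F+G)\le\frac{2}{48^2}\sum_{i,j}c_ic_j2^{-|i-j|/2}\le\frac S{192}.
$$
We have $\log(1\pm h)\ge\pm h-h^2$ and $|\log(1\pm h)|\le2h$. Thus, under $(F,G)$, $\log\mathcal E$ has mean at least $nS/192$ and variance at most $nS/48$. By Chebyshev's inequality the power is at least $\beta$ once $nS\ge C(\alpha,\beta)$.

*The locator ($q=4$).* Put $w_j=c_j^22^j$, so that $\sum w_j\le256$. To each pair $(X_i,Y_i)$ attach the vector with coordinates
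$$
\sqrt{w_j}\,\{\mathbf 1(X_i\le x_j)-F(x_j)\},\qquad \sqrt{w_j}\,\{\mathbf 1(Y_i\le x_j)-G(x_j)\},\qquad j\in\mathcal J .
$$
Average these vectors over two disjoint groups of $n'=\lfloor n/2\rfloor$ pairs, and let $T$ be the inner product of the two averages. If $T\le\alpha S/16$, name $x_j$ with probability $c_j^4/S$. Otherwise abstain.

Let the data come from an arbitrary pair $(F',G')$. Put $e_j=(F'-F)(x_j)$ and $e_j'=(G'-G)(x_j)$. Then
$$
Q:=\mathrm ET=\sum w_j(e_j^2+e_j'^2).
$$
The covariance matrix $\Sigma$ of one vector has two diagonal blocks. For $i\le j$, the $(i,j)$ entry of the first block is bounded in modulus by
$$
\sqrt{w_iw_j}\,F'(x_j)\le\sqrt{w_iw_j}\,(2^{1-j}+|e_j|),
$$
and similarly for the second. Hence the Frobenius norm satisfies, with absolute constants,
$$
\|\Sigma\|^2\le C\sum_{i,j}c_i^2c_j^22^{-|i-j|}+CQ\sum_iw_i\le C(S+Q).
$$
If $n'\sqrt S\ge M\ge1$, it follows that
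$$
\operatorname{Var}T\le\frac{2Q\|\Sigma\|}{n'}+\frac{\|\Sigma\|^2}{n'^2}\le\frac{C(S+Q)^2}{M}. \tag{B2}
$$

If $F'(x_j)\le G'(x_j)$, then $w_j(e_j^2+e_j'^2)\ge w_j\delta_j^2/2\ge c_j^4/8$. So the probability of a wrong claim is at most $8Q/S$, which is at most $\alpha$ when $Q\le\alpha S/8$. When $Q>\alpha S/8$, a claim requires $T\le Q/2$. By (B2) this has probability at most $C/(\alpha^2M)$.

Under $(F,G)$ we have $Q=0$, and every claim is correct. By (B2) the probability of abstaining is at most $C/(\alpha^2M)$. It remains to take $M=M(\alpha,\beta)$ large.

**Lower bounds.** Suppose that $n\|c\|_q^2\le\eta^2$, with $q=2$ for tests and $q=4$ for locators. We show that the power is below $\beta$ if $\eta=\eta(\alpha,\beta)$ is small. Fix $\varepsilon=(\beta-\alpha)/50$. Below, $o(1)$ refers to $\eta\to0$ and is uniform in $n$, $F$ and $G$.

*Perturbations.* Now let $\mathcal J=\{j\ne0:2^{-|j|}\ge\eta/n\}$ and $a_j=c_j2^{-|j|/2}$. Then $\Delta\le a_j$ on $I_j$, and $a_j\le\sqrt\eta\,2^{-|j|}$ for $j\in\mathcal J$.

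For $j\in\mathcal J$ let $\psi_j$ be the trapezoidal function on $[0,1]$ which equals $a_j$ on $[\frac122^{-|j|},\frac322^{-|j|}]$ and vanishes outside $(\frac142^{-|j|},2\cdot2^{-|j|})$. It satisfies
$$
|\psi_j'|\le4c_j2^{|j|/2}\le4\sqrt\eta,\qquad \int\psi_j'^2=6c_j^2. \tag{B3}
$$
At any point, at most three of the $\psi_j$ with $j$ of a given sign are nonzero. For $\xi\in[-1/\varepsilon,1]^{\mathcal J}$ put
$$
F_\xi=F-\sum_{j>0}\xi_j\psi_j(F),\qquad G_\xi=G+\sum_{j<0}\xi_j\psi_j(1-G).
$$
For small $\eta$ these are continuous cdf's, whose densities with respect to $F$ and $G$ lie in $[1/2,3/2]$. Let $P_\xi$ be the corresponding law of the data, so that $P_0$ corresponds to $(F,G)$. With $b=2\eta/n$, remove the extreme tails by setting
$$
F_\xi^*=\frac{(F_\xi-b)_+}{1-b}\le F_\xi,\qquad G_\xi^*=\min\Big(1,\frac{G_\xi}{1-b}\Big)\ge G_\xi. \tag{B4}
$$
This changes the law of the data by at most $4\eta$ in total variation.

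Let $J(x)$ consist of the indices $j>0$ with $\psi_j(F(x))\ne0$ and the indices $j<0$ with $\psi_j(1-G(x))\ne0$. It has at most six elements. We claim that
$$
\xi_j=1\text{ for all }j\in J(x)\quad\Longrightarrow\quad F_\xi^*(x)\le G_\xi^*(x). \tag{B5}
$$
The assumption gives $F_\xi(x)\le F(x)$ and $G_\xi(x)\ge G(x)$, so only the case $F(x)>G(x)$ needs attention. Let $H(x)\in I_j$, with $j>0$ by symmetry. If $j\in\mathcal J$, then $F(x)=H(x)+\Delta(H(x))/2$ lies where $\psi_j=a_j$. Hence $F_\xi(x)\le F(x)-a_j\le G(x)$. If $j\notin\mathcal J$, then $F(x)\le2H(x)<b$, and $F^*_\xi(x)=0$. This proves (B5).

*Tests.* Take $\xi\equiv1$. By (B5), a test rejects with $P_\xi$-probability at most $\alpha+4\eta$. By (B3), the chi-square divergence of $P_\xi$ from $P_0$ is at most $\exp(18n\|c\|_2^2)-1=o(1)$. So the power is at most $\alpha+o(1)$.

*Locators.* Let the $\xi_j$ be independent, equal to $1$ with probability $1-\varepsilon$ and to $1-1/\varepsilon$ otherwise. They have mean zero. Write $P$ for the joint law of $\xi$ and of data drawn from $P_\xi$.

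We first show that the mixture is close to $P_0$. Put $\Gamma_{ij}=n\int\psi_i'\psi_j'$ if $i$ and $j$ have the same sign, and $\Gamma_{ij}=0$ otherwise. Each row has at most five nonzero entries, so the Frobenius norm satisfies $\|\Gamma\|^2\le180n^2\|c\|_4^4\le180\eta^4$. With $\xi'$ an independent copy of $\xi$, the likelihood ratio of the mixture has second moment at most
$$
\mathrm E\exp(\xi^{\top}\Gamma\xi')\le\det(I-\varepsilon^{-4}\Gamma^2)^{-1/2}=1+o(1).
$$
Here we used $\mathrm Ee^{s\xi_j}\le e^{s^2/(2\varepsilon^2)}$ to replace first $\xi$ and then $\xi'$ by Gaussian vectors. Thus the power is at most $P(\text{a point is named})+o(1)$.

By (B5), the $P$-probability of naming a point $\hat x$ with $\xi_j=1$ for all $j\in J(\hat x)$ is at most $\alpha+4\eta$. It remains to bound $\sum_jP(E_j,\ \xi_j\ne1)$, where $E_j$ is the event that a point is named and $j\in J(\hat x)$.

Fix the other coordinates of $\xi$, and let $\Lambda_j$ be the likelihood ratio of $\xi_j\ne1$ to $\xi_j=1$. Under $\xi_j=1$ it is a product of $n$ independent factors $1+z$, where $\mathrm Ez=0$ and $|z|\le2|\psi_j'|/\varepsilon\le1$. Put $m_k=n\mathrm Ez^k$. By (B3) and the definition of $\mathcal J$,
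$$
m_2\le C_\varepsilon nc_j^2,\qquad m_4\le C_\varepsilon nc_j^42^{|j|}\le C_\varepsilon n^2c_j^4/\eta .
$$
Up to errors $O(m_2^2)$, the second, third and fourth moments of $\Lambda_j$ are $1+m_2$, $1+3m_2+m_3$ and $1+6m_2+4m_3+m_4$. Therefore
$$
\mathrm E(\Lambda_j-1)^4=m_4+O(m_2^2)\le C_\varepsilon n^2c_j^4/\eta .
$$
Since $\Lambda_j\le2+(\Lambda_j-1)^4$ and $\sum_j\mathbf 1_{E_j}\le6$, we obtain
$$
\sum_jP(E_j,\ \xi_j\ne1)=\varepsilon\sum_j\mathrm E[\mathbf 1_{E_j}\Lambda_j\mid\xi_j=1]\le\frac{12\varepsilon}{1-\varepsilon}+C_\varepsilon\eta^3 .
$$
The power is thus at most $\alpha+24\varepsilon+o(1)<\beta$. $\Box$

### Proof of Theorem 2

Put $K=\lceil\log_2n\rceil$, $\ell=\log K$ and $\mu_j=\sqrt n\,c_j$. Limits are taken as $n\to\infty$. We use $q=2$ for $W^T$ and $q=4$ for $W^L$.

Let $g$ be any of the slowly varying functions in the statement. By Theorem 1, a lower bound $g(t)/C$ follows if, for each large $n$ and each procedure, some alternative with $\|\mu\|_q^2\ge g(n)/C$ has power below $\beta$. Indeed, one takes $n$ to be a small multiple of $tg(t)$. Likewise, an upper bound $Cg(t)$ follows if the power tends to 1 uniformly over $\|\mu\|_q^2\ge Cg(n)$.

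We write $T_r$ for the Chebyshev polynomial of degree $r$.

**Lower bounds in (a) and (b).** Let $G$ be uniform on $[0,1]$. For $1\le j\le K/2$, let $F$ have density $1+\nu_j\sqrt{2^{j+1}/n}$ on the left half of $I_j$ and $1-\nu_j\sqrt{2^{j+1}/n}$ on the right half. Elsewhere its density is 1. We shall have $|\nu_j|=O(\sqrt\ell)$, so this is a density for large $n$. Inside $I_j$ the difference $F-G$ is a tent with the sign of $\nu_j$, and $\mu_j^2\ge(\nu_j)_+^2/8$.

We may pass to samples of independent Poisson$(2n)$ sizes. The procedure uses the first $n$ observations of each sample, and makes no claim if there are too few. This preserves the level and changes the power by $o(1)$. The data in different intervals $I_j$ are now independent. On one interval, the likelihood ratio $\Lambda_\nu$ of $\nu_j=\nu$ to $\nu_j=0$ satisfies
$$
\mathrm E_0\Lambda_\nu\Lambda_{\nu'}=e^{2\nu\nu'}. \tag{B6}
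$$

*Tests.* Put $r=\lceil4\ell\rceil$, $b=\sqrt{r/(2e^2)}$ and $a=b/(4r^2)$. Let $z_0,\dots,z_r$ be the extreme points of $T_r(1+2z/b)$ in $[-b,0]$. Lagrange interpolation gives numbers $\lambda_i$ with $f(a)=\sum\lambda_if(z_i)$ for all polynomials $f$ of degree at most $r$. Their signs alternate, so
$$
\sum|\lambda_i|=T_r(1+2a/b)\le\cosh1<2 .
$$
Let $\Pi_0$ put masses $(\lambda_i)_+$ at the points $z_i$. Let $\Pi_1$ put masses $(-\lambda_i)_+$ at these points and mass 1 at $a$. The total masses are equal and less than $3/2$. After normalisation, $\Pi_0$ and $\Pi_1$ are probability measures with the same first $r$ moments, and $\Pi_1\{a\}\ge2/3$. Expanding (B6) in a power series gives
$$
\mathrm E_0\Big(\int\Lambda_\nu\,d(\Pi_1-\Pi_0)(\nu)\Big)^2\le4\sum_{k>r}\frac{(2b^2)^k}{k!}\le4e^{-r}\le4K^{-4}.
$$

Draw the $\nu_j$ independently, either all from $\Pi_0$ or all from $\Pi_1$. The two mixtures are within $1/K$ in total variation. Under the first, $F\le G$ always holds. So the average rejection probability under the second is at most $\alpha+o(1)$. Under the second, with probability tending to 1, at least $K/8$ of the $\nu_j$ equal $a\asymp\ell^{-3/2}$. Hence some alternative with $\|\mu\|_2^2\ge K/(C\ell^3)$ has power below $\beta$.

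*Locators.* Put $k=\lceil8\ell\rceil$ and $a=(8k)^{-1/2}$. Let the $\nu_j$ be independent, equal to $a$ with probability $1/3$ and to 0 otherwise. Since $(1+z)^k\le1+kz+k^2z^2$ for $|kz|\le1$, we have $\mathrm E_0\Lambda_a^k\le e^{2k^2a^2}=e^{k/4}$. Hence, on each interval,
$$
\mathrm E_0(\Lambda_a-2)_+\le2^{1-k}e^{k/4}\le2K^{-3}.
$$
Let $E_j$ be the event that an interior point of $I_j$ is named. The average power is
$$
\sum_jP(E_j,\ \nu_j=a)\le\sum_j\big\{P(E_j,\ \nu_j=0)+2K^{-3}\big\}\le\alpha+o(1),
$$
because naming a point of $I_j$ is an error when $\nu_j=0$. Again, at least $K/8$ of the $\nu_j$ equal $a$ with probability tending to 1. Hence some alternative with $\|\mu\|_q^2\ge K^{2/q}/(C\ell)$ has power below $\beta$.

**A reduction for the upper bounds.** Put $v=\sqrt{2\ell+3\log\ell}$. By Lemma A1, $\pi_N(v-C/v)\to0$ for each fixed $C$. Suppose that $\sup_xZ(x)\ge v-1/v$ with probability tending to 1. By Lemma A2(i), the highest bar is then at least $v-C/v$. With probability tending to 1 it is therefore significant and not false. So $\mathsf B$ has power tending to 1 at any fixed level.

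By Lemma A2(ii), this settles the case $\|\mu\|_\infty>3\sqrt\ell$. Otherwise the indices with $|j|<\sqrt K$ or $|j|>K-\sqrt K$ contribute only $O(\sqrt K\ell^2)$ to $\sum\mu_j^q$, where we use (2) for $|j|>K$. This is negligible under (B9) or (B10) below. By mirror symmetry we may thus assume that
$$
\|\mu\|_\infty\le3\sqrt\ell,\qquad \sum_{j\in\mathcal J}\mu_j^q\ge\tfrac13\|\mu\|_q^q,\qquad
\mathcal J=\{j:\sqrt K\le j\le K-\sqrt K,\ c_j>0\}. \tag{B7}
$$

We also need an elementary fact. For at most $K$ numbers $y_j\ge0$ and for $b\ge2q$,
$$
\sum y_j^q\ge Kb^q\quad\Longrightarrow\quad\sum e^{y_j}\ge Ke^{b/2}. \tag{B8}
$$
It follows by summing $y^q\le(b/2)^q(1+e^{y-b/2})$, which holds because $y^qe^{-y}$ decreases for $y\ge q$.

**Proof of (c).** Assume (B7) and
$$
\|\mu\|_q\ge180\,K^{1/q}\ell^{-1/2}\log\ell. \tag{B9}
$$
The total variation distance between the binomial$(n,p)$ and Poisson$(np)$ laws is at most $p$. Hence, with an error $o(1)$, the observations below $H^{-1}(2^{-\sqrt K})$ may be replaced by independent Poisson processes with intensities $n\,dF$ and $n\,dG$.

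Put $h=\lceil\ell^2\rceil$. For $j\in\mathcal J$ let $V_j$ be the centred increment of $A-B$ over $(H^{-1}(2^{-j-h}),x_j]$, divided by $\sqrt{Np_j}$. Within one residue class of $j$ modulo $h$, these variables are independent.

Both $2^{-h}$ and $1/(np_j)$ are smaller than any power of $1/K$. By the Berry-Esseen theorem, the cdf of $V_j$ is therefore within $K^{-3}$ of the standard normal cdf $\Phi$. Note also that $n\delta_j/\sqrt{Np_j}\ge\mu_j/2$. By Chebyshev's inequality, with probability tending to 1, all $j\in\mathcal J$ satisfy
$$
\frac{(A-B)(x_j)}{\sqrt{Np_j}}\ge V_j+\frac{\mu_j}2-\frac1K,\qquad (A+B)(x_j)\le Np_j\Big(1+\frac1K\Big).
$$
So it suffices to find $j$ with $V_j>v-\mu_j/3$. As $\mu_j/3\le v$, the normal tail bound gives
$$
1-\Phi(v-\mu_j/3)\ge\frac{1}{Cv}\,e^{-v^2/2+v\mu_j/6}\ge\frac{e^{\sqrt\ell\,\mu_j/6}}{CK\ell^2}.
$$
By (B7) and (B9), we can apply (B8) with $y_j=\sqrt\ell\,\mu_j/6$ and $b=10\log\ell$. The probabilities $P(V_j>v-\mu_j/3)$ thus sum to at least $\ell^3/C$. In some residue class they sum to at least $\ell/C\to\infty$. By independence, one of these events occurs with probability tending to 1.

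**Upper bound in (a).** The test $\mathsf R^*$ rejects if $\mathsf B$, run at level $\alpha/2$, names a point. It also rejects if the test constructed below, or its mirror image, rejects. These two tests have size $o(1)$, and we include them only when $n$ is so large that each size is at most $\alpha/4$. We must show that the power tends to 1 under (B7) with $q=2$, provided that
$$
\|\mu\|_2^2\ge MK\ell^{-3}(\log\ell)^4 \tag{B10}
$$
for a large absolute constant $M$.

Put $s=n/4$ and $d=\lceil\ell^3\rceil$. By drawing Poisson sample sizes, extract from the data two independent copies of a pair of Poisson processes with intensities $s\,dF$ and $s\,dG$. If there are too few observations, which has probability $o(1)$, accept. From now on $A$ and $B$ are the counting functions of the copy in use.

*Step 1: candidates from the first copy.* For each $j$ with $\sqrt K\le j\le K-\sqrt K$, put $\sigma_j^2=s2^{-j}$. Cut the line at every $\lceil\sigma_j^2/d\rceil$-th pooled point. Take the first $3d$ bounded cells, closed on the left, and in each select a point maximising $A-B$. These are the *candidates of order $j$*. For such a candidate $y$, write
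$$
\nu(y)=s\,(F-G)(y)/\sigma_j .
$$

On the scale of $H$, the pooled process has constant rate $2s$. By Chebyshev's inequality, with probability $1-o(1)$ uniformly in $(F,G)$, the following holds for all $j$. Each of the $3d$ cells, and the unbounded cell preceding them, has $H$-mass between $0.9$ and $1.1$ times $2^{-j-1}/d$. We work on this event. Then all candidates of order $j$ have $H(y)\le2^{1-j}$, and for $j\in\mathcal J$ one of the $3d$ cells contains $x_j$.

Let $y_j$ be the candidate from that cell. By its maximising property and (B1), $\nu(y_j)\ge\mu_j/4-R_j$. Here $\sigma_jR_j$ is the largest absolute centred increment of $A-B$ between $x_j$ and a point within $H$-distance $2^{-j}/d$ of it. Doob's inequality gives $\mathrm ER_j^2\le16/d$. So $\sum R_j^2=O_P(K/\ell^3)$. By (B7), (B10) and the triangle inequality, with probability tending to 1,
$$
\sum_{j\in\mathcal J}\nu(y_j)_+^2\ge\|\mu\|_2^2/100. \tag{B11}
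$$
Moreover, every candidate has $\nu(y)\le\sqrt{2s}\,\|c\|_\infty\le3\sqrt\ell$. This last bound also holds under the null hypothesis.

*Step 2: a statistic from the second copy.* Condition on the first copy. Put $r=\lfloor\ell/20\rfloor$ and write $T_r(x)=\sum_{k\le r}t_kx^k$. The Chebyshev recursion gives $\sum|t_k|\le3^r$. For a candidate $y$ of order $j$, define
$$
\mathcal E_k(y)=\Big(1+\frac{k}{\sigma_j\sqrt\ell}\Big)^{A(y)}\Big(1-\frac{k}{\sigma_j\sqrt\ell}\Big)^{B(y)},\qquad
U=\sum_y\sum_{k\le r}t_k\mathcal E_k(y).
$$
The outer sum runs over the candidates of all orders, of which there are at most $3dK$. Reject if $U>4dK$.

The generating functional of the Poisson process gives $\mathrm E\,\mathcal E_k(y)=e^{k\nu(y)/\sqrt\ell}\le e^{3r}$. For candidates $y$ and $y'$ of orders $j$ and $j'$, it also gives
$$
\frac{\operatorname{Cov}(\mathcal E_k(y),\mathcal E_{k'}(y'))}{\mathrm E\,\mathcal E_k(y)\;\mathrm E\,\mathcal E_{k'}(y')}
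=\exp\Big\{\frac{2skk'H(\min(y,y'))}{\ell\,\sigma_j\sigma_{j'}}\Big\}-1\le2^{-|j-j'|/2}e^{4r^2/\ell}.
$$
Consequently,
$$
\mathrm EU=\sum_yT_r\big(e^{\nu(y)/\sqrt\ell}\big),\qquad
\operatorname{Var}U\le Cd^2K\,9^re^{6r+4r^2/\ell}\le Cd^2K^{3/2}.
$$
Thus $U-\mathrm EU=o_P(dK)$.

If $F\le G$, every argument of $T_r$ lies in $(0,1]$. So $\mathrm EU\le3dK$, and the size is $o(1)$.

For $x\ge0$ we have $e^x\ge\cosh\sqrt{2x}$, and hence $T_r(e^x)\ge\frac12e^{r\sqrt{2x}}$. Under the alternative, therefore,
$$
\mathrm EU\ge\frac12\sum_{j\in\mathcal J}e^{\zeta_j}-5dK,\qquad \zeta_j=r\,\ell^{-1/4}\sqrt{2\nu(y_j)_+}\,.
$$
By (B10) and (B11), $\sum\zeta_j^4\ge K(8\log\ell)^4$ if $M$ is large. Then (B8), with exponent 4, gives $\sum e^{\zeta_j}\ge K\ell^4$. So $\mathrm EU/(dK)\to\infty$, and the power tends to 1. $\Box$

### Proof of Theorem 3

Put $n_0=4\log(1/\alpha)/\gamma^2$. Since $\gamma\le\theta$, we have $n_0\to\infty$. By (3), $\log\log n_0=o(\log(1/\alpha))$.

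**Upper bound.** Fix $\varepsilon>0$ and take any sequence $n\ge(1+\varepsilon)^3n_0$. Put $u=\gamma\sqrt{n/2}/(1+\varepsilon)$. Then $u^2/2\ge(1+\varepsilon)\log(1/\alpha)$ and $\log\log N=o(u^2)$. By Lemma A1, the critical value of $\mathsf B$ is eventually at most $u$.

Apply Lemma A2 at a point where CCC attains its maximum. It shows that the highest bar exceeds $u$ with probability tending to 1. A wrong claim has probability at most $\alpha\to0$. Hence $n_L\le n_{\mathsf B}\le(1+o(1))n_0$.

**Lower bound.** Take a locator with power at least $\beta$ at $n=n_L\le2n_0$. Let $P$ be the law of the data under $(F,G)$.

Truncate $F$ and $G$ as in (B4), with $b=2n_0^{-2}$. This changes $P$ by $o(1)$ in total variation. It also makes every claim with $H(\hat x)\notin[n_0^{-2},1-n_0^{-2}]$ wrong. Such claims therefore have $P$-probability $o(1)$.

Fix $a\in(0,1)$. Cover $[n_0^{-2},1-n_0^{-2}]$ by $M=O(\log n_0)$ closed intervals of length $a$ on the scale $\log\{p/(1-p)\}$. For one of them, say $I$, the event
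$$
E=\{\text{a point is named},\ F(\hat x)>G(\hat x),\ H(\hat x)\in I\}
$$
has $P(E)\ge\beta/(2M)$.

Enlarge $I$ by $a/2$ on each side, on the same scale, to get $[q_1,q_2]$. Since $\theta\to0$, eventually both $F(\hat x)$ and $G(\hat x)$ lie in $[q_1,q_2]$ on $E$. Put $\delta=\max_I\Delta$. Let $\psi$ equal $\delta/2$ on $[q_1,q_2]$, vanish at 0 and 1, and be linear on the two remaining intervals. Then
$$
\sup|\psi'|=O(\theta),\qquad
\int\psi'^2=\frac{\delta^2}4\Big(\frac1{q_1}+\frac1{1-q_2}\Big)\le\frac{e^{2a}\gamma^2}4 .
$$

Let $Q$ be the law of the data under the pair $F-\psi(F)$, $G+\psi(G)$. For this pair every claim in $E$ is wrong, so $Q(E)\le\alpha$. Since $\int\psi'=0$, a Taylor expansion gives
$$
\mathrm E_P\Big(\frac{dP}{dQ}\Big)^a=\Big\{\int(1-\psi')^{-a}\int(1+\psi')^{-a}\Big\}^n
\le\exp\Big\{(1+o(1))\,a(1+a)e^{2a}\frac{n\gamma^2}4\Big\}.
$$
By Hölder's inequality, $P(E)^{1+a}\le Q(E)^a\,\mathrm E_P(dP/dQ)^a$. Taking logarithms, we obtain
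$$
\log(1/\alpha)\le(1+o(1))(1+a)e^{2a}\frac{n\gamma^2}4+\Big(1+\frac1a\Big)\log\frac{2M}\beta .
$$
The last term is $o(\log(1/\alpha))$. Since $a$ is arbitrary, $n_L\ge(1-o(1))n_0$. $\Box$
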